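# A SHORT PROOF OF FISHER'S K-TREE FORMULATIONS OF THE VEHICLE ROUTING PROBLEM

Claude

*Autonomous unpublished manuscript*

Fisher (1994) modeled the routing of $K$ identical vehicles, each serving at least two customers, as a degree-constrained K-tree problem with side constraints. He showed that the model is exact with the ordinary vehicle capacity constraints, and that it remains exact when their coefficients are tightened. We give a self-contained proof of both statements for arbitrary nonnegative order sizes. The case analysis of routes behind the tightened constraints is replaced by one ordinary capacity constraint, written for a set enlarged by a single well-chosen customer. The same step shows that the tightened constraint for a set needing $r$ vehicles follows linearly from the degree, nonnegativity and ordinary capacity constraints whenever it reduces the weight of at most $2r+2$ customers.

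---

An exact algorithm for vehicle routing needs linear constraints that separate the feasible schedules from all other sets of edges. This paper is about the proof that two such systems do so. An instance has the following data.

$K$ = the number of vehicles, all based at a depot numbered $0$;

$n$ = the number of customers, numbered $1,\ldots,n$;

$b$ = the capacity of each vehicle, $b>0$;

$a_i$ = the order size of customer $i$, $a_i\ge 0$.

A *route* is a cycle through the depot and at least two customers. A *feasible solution* consists of $K$ routes such that every customer lies on exactly one of them and the orders on each route total at most $b$. Travel costs play no part in what follows.

The ordinary capacity constraints require two boundary edges for each vehicle that a set of customers needs. An equivalent form appears in Laporte, Nobert and Desrochers (1985). Theorem 1 of Fisher (1994) states that these constraints, with the customer degree equations, select exactly the feasible solutions among the K-trees of depot degree $2K$. His Theorem 2 states that this is still true when less weight is given to edges leading to customers too large for the spare capacity of the set.

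The first theorem is a classical count, and we claim no new idea for it. The work lies in the second. When there are at most two large customers, Fisher treats three configurations: one of them is adjacent to the set, both are adjacent and share a route, or both are adjacent and lie on different routes. In each he removes the routes concerned and estimates the vehicles needed for what remains. When there are more than two, he adjoins one large customer to the set and counts boundary edges.

Our proof grows out of that last step, which is Fisher's idea. We adjoin the large customer with the *most* edges to the set, and we retain the number of those edges in the count. The resulting inequality settles every case. The three configurations and their separate load estimates disappear, and the passage from the ordinary to the tightened constraints never mentions a route.

The other closely related work concerns multistar and partial multistar inequalities, which also give special weight to edges between a customer set and designated outside customers. Araque, Hall and Magnanti (1990) studied them for unit orders. Letchford, Eglese and Lysgaard (2002) gave two general procedures for proving such inequalities with arbitrary orders. As we recall it, one procedure bounds the possible values of two edge counts and reads inequalities off the resulting polygon. Our argument needs no such construction. We know of no shorter proof of Fisher's second theorem, but we have not checked the full text of that paper, and we claim no priority for the inequality in Section 3.

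Section 1 gives the formulation and proves the first theorem. Section 2 proves the second. No outside result is used in either. Section 3, which is not needed for these proofs, examines the role of integrality.

## 1. FORMULATION

Write $N=\{1,\ldots,n\}$ and $N_0=N\cup\{0\}$. A set of edges of the complete undirected graph on $N_0$ is represented by its $0$–$1$ vector $x$, with $x_{ij}=x_{ji}$. A *K-tree* is a set of $n+K$ edges that connects all of $N_0$. Let $X$ be the set of K-trees with $2K$ edges at the depot. Every feasible solution belongs to $X$, since its routes connect all nodes and use $n+K$ edges, $2K$ of them at the depot.

For $S\subseteq N$, put

$$\bar S=N_0-S,\qquad a(S)=\sum_{i\in S}a_i,\qquad r(S)=\lceil a(S)/b\rceil,\qquad d(S)=\sum_{i\in S}\sum_{j\in\bar S}x_{ij}.$$

Thus $d(S)$ counts the edges leaving $S$. The degree and capacity constraints are

$$d(\{i\})=2\quad\text{for all } i\in N, \tag{1}$$

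$$d(S)\ge 2r(S)\quad\text{for all } S\subseteq N \text{ with } |S|\ge2. \tag{2}$$

**Theorem 1** (Fisher). *A vector $x\in X$ is a feasible solution if and only if* (1) *and* (2) *hold.*

**Proof.** Let $x$ be feasible. Then (1) is immediate. The routes that meet $S$ carry all of $a(S)$, so there are at least $r(S)$ of them. Each also contains the depot, so it contributes at least 2 to $d(S)$. This gives (2).

Conversely, let $x\in X$ satisfy (1) and (2), and delete the depot. By (1), each remaining component is a path or a cycle. It is not a cycle, which would have no edge to the depot, and it is not a single customer, which would need two copies of its depot edge. Hence it is a path whose two ends, and no other nodes, are joined to the depot. As the depot has degree $2K$, we obtain $K$ routes. The customer set $S$ of any one of them has $|S|\ge2$ and $d(S)=2$, so (2) gives $r(S)\le1$, that is, $a(S)\le b$. ∎

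## 2. TIGHTENED CAPACITY CONSTRAINTS

Given $S\subseteq N$, the *large* customers for $S$ are those in

$$S'=\{j\in N-S:\ a(S)+a_j>b\,r(S)\}.$$

For each $j\in\bar S$, let $d_j=\sum_{i\in S}x_{ij}$ be the number of edges from $j$ to $S$, so that $d(S)=\sum_{j\in\bar S}d_j$. Define the weights

$$e_j=\begin{cases}1, & j\in\bar S-S',\\[2pt] 0, & j\in S' \text{ and } |S'|\le2,\\[2pt] \dfrac{r(S)}{r(S)+1}, & j\in S' \text{ and } |S'|>2.\end{cases}$$

The tightened constraints, numbered (6) in Fisher's paper, are

$$\sum_{j\in\bar S}e_jd_j\ge2r(S)\quad\text{for all } S\subseteq N \text{ with } |S|\ge2. \tag{3}$$

**Theorem 2** (Fisher). *A vector $x\in X$ is a feasible solution if and only if* (1) *and* (3) *hold.*

**Proof.** No weight exceeds 1, so (3) implies (2). By Theorem 1, it remains to derive (3) from (1) and (2). Fix $S$ and write $r=r(S)$.

If no edge joins $S$ to $S'$, then (3) is just (2). Otherwise choose $j\in S'$ with $d_j$ largest, so that $d_j\ge1$. Adjoining $j$ to $S$ removes $d_j$ boundary edges and, by (1), creates $2-d_j$ new ones. Since $j$ is large, $r(S\cup\{j\})\ge r+1$. Constraint (2) for $S\cup\{j\}$ therefore gives $d(S)+2-2d_j\ge2r+2$, or

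$$d(S)\ge2r+2d_j. \tag{4}$$

If $|S'|\le2$, the left side of (3) omits at most $2d_j$ of the $d(S)$ boundary edges, and by (4) at least $2r$ remain. If $|S'|>2$, it gives weight at least $r/(r+1)$ to every boundary edge, and by (4) there are at least $2r+2$ of these. Either way the total is at least $2r$. ∎

The two alternatives at the end are simply the two in the definition of $e_j$. The factor 2 in (4) is what removes the analysis of routes: it pays once for the edges at $j$ and once more for those at the other large customer, wherever that customer is served.

## 3. FRACTIONAL SOLUTIONS

The derivation of (4) uses neither the integrality of $x$ nor the choice of $j$ within $S'$. This has a consequence for linear relaxations, in which $d(S)$ and $d_j$ are defined by the same sums as before.

**Corollary 1.** *Let $x\ge0$ be a real vector satisfying* (1) *and* (2)*, and let $S\subseteq N$ with $|S|\ge2$. If $S'\neq\emptyset$, then*

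$$d(S)-\frac{2}{|S'|}\sum_{j\in S'}d_j\ge2r(S). \tag{5}$$

*Moreover, $x$ satisfies constraint* (3) *for $S$ whenever $|S'|\le2r(S)+2$.*

**Proof.** Averaging (4) over $j\in S'$ gives (5). The left side of (3) equals $d(S)-\sum_{j\in S'}(1-e_j)d_j$. When $1\le|S'|\le2r(S)+2$, both definitions of the weights on $S'$ give $1-e_j\le2/|S'|$, so (5) implies (3). When $S'$ is empty, (3) is (2). ∎

The corollary assumes the whole family (2). It does not conflict with the better bounds that Fisher reports for (3), since his algorithm keeps only a small subset of the constraints.

For larger $S'$, the use of integrality in Theorem 2 cannot in general be avoided. Take $n=7$, $K=2$, $b=6$, $a_1=a_2=3$ and $a_3=\cdots=a_7=1$. For $S=\{1,2\}$ we have $r(S)=1$ and $S'=\{3,\ldots,7\}$, which is one customer more than the corollary allows. For $i\in S$ and distinct $j,\ell\in S'$, set

$$x_{12}=\tfrac12,\qquad x_{0i}=x_{ij}=\tfrac14,\qquad x_{0j}=\tfrac7{10},\qquad x_{j\ell}=\tfrac15.$$

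Every customer has degree 2 and the depot has degree 4. A set $T$ with $s$ members in $S$ and $k$ members in $S'$ has

$$d(T)=2(s+k)-\frac{s(s-1)}2-\frac{sk}2-\frac{k(k-1)}5,$$

and Table I confirms (2).

**Table I.** Values of $d(T)$, with $2r(T)$ in Parentheses, for $|T|\ge2$

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| $s=0$ | — | — | 3.6 (2) | 4.8 (2) | 5.6 (2) | 6 (2) |
| $s=1$ | — | 3.5 (2) | 4.6 (2) | 5.3 (2) | 5.6 (4) | 5.5 (4) |
| $s=2$ | 3 (2) | 4 (4) | 4.6 (4) | 4.8 (4) | 4.6 (4) | 4 (4) |

Yet the left side of (3) for $S$ is $\tfrac12+\tfrac12\cdot\tfrac52=\tfrac74<2$. The proof of Theorem 2 excludes such a point through its only appeal to integrality in deriving (3): a positive $d_j$ is at least 1.
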